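# Under-penalized $L_1$-regularized Quantile Regression Is Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard theory of $L_1$-regularized quantile regression ($l_1$-QR) requires a penalty that dominates the score. This paper asks what the estimator does at smaller penalties. Write $L=\log(p/n)$ and $\lambda=\kappa\sqrt{2L/n}$. If $\kappa<\sqrt{\tau(1-\tau)}$ and there are very many independent irrelevant regressors, $l_1$-QR still converges, but its target is Huber's regression with a jointly estimated scale. This holds for non-Gaussian regressors and heteroscedastic errors without moments. For Gaussian regressors and independent errors, we find the exact estimation error for every $\kappa>0$. When the sparsity $s$ satisfies $n/L^2\ll s\ll n/L$, the worst-case slope error of optimally tuned $l_1$-QR is asymptotically no larger than that of the optimally tuned least squares Lasso, even under normal errors. For median regression with normal errors, the classical efficiency loss of $\pi/2$ persists exactly when $\lim sL^2/n\le 3/4$.

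KEY WORDS: Huber loss, $L_1$ penalty, overfitting, quantile regression, relative efficiency, ultra-high dimension.

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) is robust to heavy tails, but it has a familiar cost. Under normal errors, the variance of median regression is $\pi/2$ times that of least squares. The usual remedies change the loss function; see Huber (1964), Zou and Yuan (2008) and Bradic et al. (2011).

In high dimension, Belloni and Chernozhukov (2011) and Wang (2013) obtained the rate $\sqrt{s\log p/n}$ for $l_1$-QR. Wang (2019) proved it under lean assumptions and compared $l_1$-QR with the least squares Lasso (LS-Lasso). All of these estimation bounds require the penalty to exceed the supremum norm of the score. Two parts of Wang (2019) go outside that range. Its bound on the empirical prediction error holds for every penalty. Its experiment, which finds LS-Lasso only slightly more efficient under normal errors, chooses the penalty by cross-validation. This suggests the following questions.

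- What does $l_1$-QR estimate when the penalty is too small to dominate the score?
- Can such a penalty improve the estimator?
- With the best penalty, does $l_1$-QR lose any efficiency to LS-Lasso?

The *first main contribution* is to identify the target. Below a critical penalty, the irrelevant regressors absorb the small residuals, while their coefficients vanish in $L_2$ norm. The remaining coefficients approach a penalized Huber regression. With independent errors, the fitted function moves from the conditional quantile to the conditional mean as the penalty decreases.

The *second main contribution* is an exact formula for the estimation error under Gaussian design, valid whenever $L\to\infty$ and $sL/n\to0$. The *third main contribution* is the resulting comparison with LS-Lasso, which is governed by $sL^2/n$. Once this ratio exceeds $3\tau(1-\tau)$, a suitable small penalty beats every penalty allowed by the standard theory. When the ratio diverges, the efficiency loss disappears.

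Several ingredients have precedents. Smoothed losses appear in the exact asymptotics of penalized M-estimators when $n$, $p$ and $s$ are proportional (Thrampoulidis et al. (2018)). In that regime Bradic (2016) compared penalized absolute and squared losses and found them comparable as $s$ approaches $n$. Here $s/n\to0$ and the slopes are estimated consistently. For Gaussian regressors, Zhou et al. (2022) bounded the population Huber loss using the empirical absolute loss. Shamir (2022) showed that overfitting can change the target of a maximum margin classifier. Wang et al. (2022) obtained the error $\sigma^2/L$ of minimum $L_1$-norm interpolation for Gaussian data and $s\lesssim n/L^5$; see Kur and Pathak (2026) for a refinement and Barzilai and Shamir (2026) for non-Gaussian interpolation. To our knowledge, the limit of under-penalized $l_1$-QR and the efficiency transition have not been obtained before.

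Section 2 defines the targets. Section 3 gives the limit and the exact error. Section 4 makes the comparison with LS-Lasso, Section 5 treats tuning, and Section 6 concludes. Proofs are in the appendix.

## 2 A family of targets for quantile regression

### 2.1 Background

We observe $n$ independent copies of $(X,Y)$, where $X=(1,X_-')'\in\mathbb R^p$ and
$$Y=X'\beta^*+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau .$$
The subscript "$-$" removes the intercept coordinate. Write $X=(W',Z')'$ and $\beta^*=(b^{*\prime},0')'$. The block $W$ consists of the constant and $s\ge1$ regressors, indexed by $S$. The block $Z$ consists of $m=p-s-1$ irrelevant regressors, indexed by $N$. This partition is unknown.

Let $I=[\tau-1,\tau]$, so that the check loss is $\rho_\tau(x)=\max_{u\in I}ux$. The $l_1$-QR estimator $\widehat\beta$ is any minimizer of
$$n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\|\beta_-\|_1 .$$
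Throughout, $\tau\in(0,1)$ and $\kappa>0$ are fixed, $n\to\infty$, and
$$\lambda=\kappa\sqrt{2L/n},\qquad L=\log(p/n)\to\infty,\qquad sL/n\to0. \tag{1}$$
Put $\kappa_c=\sqrt{\tau(1-\tau)}$. For independent standardized regressors, the supremum norm of the score is about $\kappa_c\sqrt{2\log p/n}$. The standard theory therefore concerns $\kappa>\kappa_c$.

### 2.2 From the Quantile to the Mean

For $h\ge0$, define the quantile Huber loss (see Aravkin et al. (2014))
$$H_h(x)=\max_{u\in I}\,(ux-hu^2/2).$$
It is jointly convex in $(x,h)$. For $h>0$, the maximizer $\psi_h(x)=H_h'(x)$ is the projection of $x/h$ on $I$. For $\kappa<\kappa_c$, let $(b^\circ,h^\circ)$ minimize
$$M(b,h)=\mathrm E\{H_h(Y-W'b)-\rho_\tau(\epsilon)\}+\kappa^2h/2+\lambda\|b_-\|_1 \tag{2}$$
over $b\in\mathbb R^{s+1}$ and $h\ge0$. For $\tau=1/2$, this is the population version of Proposal 2 of Huber (1964), with an $L_1$ penalty as in Owen (2007).

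We say that the errors are *independent* if $\epsilon$ is independent of $X$ and has a fixed density $f$ that is bounded, continuous and positive. Its variance $\sigma^2$ may be infinite. For $\kappa<\kappa_c$, let $a_\kappa\in\mathbb R$ and $h_\kappa>0$ solve
$$\mathrm E\,\psi_h(\epsilon-a)=0,\qquad \mathrm E\,\psi_h^2(\epsilon-a)=\kappa^2, \tag{3}$$
and put
$$q_\kappa=P(\epsilon\in a_\kappa+h_\kappa I),\qquad B_\kappa=q_\kappa/h_\kappa,\qquad V_\kappa=\kappa^2/B_\kappa^2 .$$
Thus $V_\kappa$ is the classical asymptotic variance of a Huber slope. For $\kappa\ge\kappa_c$, put $q_\kappa=0$, $B_\kappa=f(0)$ and $V_\kappa=\kappa^2/f(0)^2$. In particular, $V_{\kappa_c}$ is the classical variance of quantile regression.

**Lemma 2.1** *For independent errors and $\kappa<\kappa_c$, the solution of (3) exists, is unique and is continuous in $\kappa$.*

*(i) As $\kappa\downarrow0$, $q_\kappa\to1$ and $V_\kappa\to\sigma^2$. If $\mathrm E|\epsilon|<\infty$, then $a_\kappa\to\mathrm E\epsilon$.*

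*(ii) As $\kappa\uparrow\kappa_c$, $q_\kappa\to0$ and $a_\kappa=\{1/2-\tau+o(1)\}h_\kappa$. If $f$ is differentiable at zero, then*
$$V_\kappa=V_{\kappa_c}\Big\{1-\frac{q_\kappa}{6\tau(1-\tau)}+o(q_\kappa)\Big\}.$$

## 3 Estimation error below the critical penalty

### 3.1 Three Assumptions

The bounds in these assumptions do not depend on $n$.

**Assumption 1.** The vector $W_-$ is centered and sub-Gaussian with bounded parameter. The smallest eigenvalue of $\mathrm E(WW')$ is bounded away from zero.

**Assumption 2.** The conditional density of $\epsilon$ satisfies $f_-(t)\le f(t\mid W)\le f_+(t)$ for all $t$. Here $f_-$ is continuous and positive, and $f_+$ is bounded and integrable.

**Assumption 3.** The entries of $Z$ are i.i.d. and independent of $(W,\epsilon)$. Their law is fixed, symmetric and sub-Gaussian, with variance one.

### 3.2 The Limit of the Estimator

Put
$$\delta_n=\frac{\log n}{L}+\frac{s+L}{n}.$$

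**Theorem 3.1** *Suppose Assumptions 1–3 hold, $L/\log n\to\infty$ and $\kappa<\kappa_c$. Then*
$$\big\|\widehat\beta-(b^{\circ\prime},0')'\big\|_2^2=O_P(\delta_n).$$

*Remark 1.* The mechanism is visible in the dual linear program. Let $\mathbb Z$ be the $n\times m$ matrix of irrelevant regressors. They impose the constraint $\|\mathbb Z'u\|_\infty\le n\lambda$, which acts almost like $\|u\|_2^2/n\le\kappa^2$. Quantile scores have mean square $\kappa_c^2$, so this constraint binds when $\kappa<\kappa_c$. Its Lagrange multiplier is the scale $h$ in (2).

**Corollary 3.2** *In Theorem 3.1, suppose the errors are independent and $\mathrm E(W_-W_-')$ is the identity. Then $\widehat\beta_1-\beta_1^*\to a_\kappa$ and $\|\widehat\beta_--\beta_-^*\|_2\to0$ in probability. If also $s\to\infty$ and $sL^2/(n\log n)\to\infty$, then*
$$\|\widehat\beta_--\beta^*_-\|_2^2=\sum_{j\in S}\min\{\beta_j^{*2},\,2V_\kappa L/n\}+o_P(sL/n).$$

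*Remark 2.* If $\tau\ne1/2$, Lemma 2.1(ii) gives $a_\kappa\neq0$ for all $\kappa$ slightly below $\kappa_c$. Hence the penalty constant $k_0$ in Theorem 3.2 of Wang (2019) cannot in general be taken below $\sqrt{2\tau(1-\tau)}$. At these penalties the population excess check loss stays away from zero, although the empirical bound in Theorem 5.1(i) of that paper still applies.

### 3.3 The Exact Error

**Theorem 3.3** *Suppose $X_-$ is standard Gaussian and the errors are independent. For every $\kappa>0$,*
$$\|\widehat\beta_--\beta^*_-\|_2^2=\sum_{j\in S}\min\Big\{\beta_j^{*2},\,\frac{2V_\kappa L}{n}\Big\}+\frac{V_\kappa q_\kappa}{L}+o_P\Big(\frac{sL}{n}+\frac1L\Big). \tag{4}$$

*Remark 3.* The only growth condition is (1), so $p/n$ may diverge arbitrarily slowly. The first term in (4) is the shrinkage bias. The second is the cost of the irrelevant regressors that enter the fit. As $\kappa\downarrow0$, it becomes the interpolation error $\sigma^2/L$ of Wang et al. (2022).

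## 4 Efficiency relative to least squares

In this section $X_-$ is standard Gaussian, the errors are independent, and
$$\min_{j\in S}|\beta_j^*|\big/\sqrt{sL/n}\to\infty. \tag{5}$$
By (4), such signals are asymptotically the least favorable ones for $l_1$-QR.

### 4.1 A Lower Bound for LS-Lasso

Let $\widehat\beta^{LS}(\mu)$ minimize $(2n)^{-1}\sum_i(Y_i-X_i'\beta)^2+\mu\|\beta_-\|_1$.

**Theorem 4.1** *For every $0<\sigma_0<\sigma\le\infty$,*
$$P\Big(\inf_{\mu>0}\|\widehat\beta_-^{LS}(\mu)-\beta_-^*\|_2^2\ge2\sigma_0^2sL/n\Big)\to1 .$$

*Remark 4.* The bound covers every tuning rule, including one that knows $\beta^*$. For infinite variance it extends the comparison in Section 4.2 of Wang (2019), which treats penalties that dominate the score. Bellec (2018) gives related lower bounds through the bias of large signals.

### 4.2 Must $L_1$-regularized Quantile Regression Lose Efficiency?

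**Theorem 4.2** *Suppose $sL^2/n\to D\in(0,\infty]$. Then, in probability,*
$$\frac{\|\widehat\beta_--\beta_-^*\|_2^2}{2sL/n}\to\mathcal R_D(\kappa):=V_\kappa\Big(1+\frac{q_\kappa}{2D}\Big).$$
*The optimal constant $\mathcal R_D^*=\inf_{\kappa>0}\mathcal R_D(\kappa)$ has the following properties.*

*(i) $\mathcal R^*_D\le\min\{V_{\kappa_c},\ \sigma^2(1+1/(2D))\}$. In particular, $\mathcal R_\infty^*\le\sigma^2$ for every $\tau$ and $f$.*

*(ii) If $f$ is differentiable at zero and $D>3\tau(1-\tau)$, then $\mathcal R_D^*<V_{\kappa_c}=\min_{\kappa\ge\kappa_c}\mathcal R_D(\kappa)$.*

*(iii) For normal errors and $\tau=1/2$, $\mathcal R_D^*=\pi\sigma^2/2$ if and only if $D\le3/4$. Moreover, $\mathcal R_\infty^*=\sigma^2$.*

*Remark 5.* When $D=\infty$, part (i) and Theorem 4.1 show that optimally tuned $l_1$-QR is never less efficient than LS-Lasso. For normal errors, the benchmark $2\sigma^2sL/n$ is also the minimax value over all estimators, provided $s\log p/n\to0$. This follows from Su and Candès (2016, Theorems 1.2 and 1.3), because $D>0$ implies $\log(p/s)\sim L$.

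*Remark 6.* Wang (2019) allows $s\asymp n^{\eta_0}$ and $\log p\asymp n^{\eta_2}$ with $0<\eta_2<1-\eta_0$. On the upper half of this range of $\eta_2$, we have $D=\infty$. There, Corollary 3.2 gives the same constant $V_\kappa$, for $\kappa<\kappa_c$, with non-Gaussian regressors. As an example, take normal errors and $\tau=1/2$. Huber's usual cutoff $1.345\sigma$ corresponds to $\kappa\approx0.313$. Lowering the penalty to 63% of its critical value thus raises the efficiency from 64% to 95%.

## 5 Choosing the penalty from the data

The best $\kappa$ depends on $f$ and $s$, and a small $\kappa$ shifts the intercept. One validation step handles both problems. Hold out $\lceil n^{2/3}\rceil$ observations. On the rest, compute $\widehat\beta_-(\kappa)$ for $\kappa$ in a fixed finite set $\mathcal G\subset(0,\infty)$. Let $\widetilde\beta$ minimize the held-out check loss among the vectors $(a,\widehat\beta_-(\kappa)')'$ with $a\in\mathbb R$ and $\kappa\in\mathcal G$.

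**Proposition 5.1** *Under the conditions of Theorem 4.2, in probability,*
$$\frac{\|\widetilde\beta-\beta^*\|_2^2}{2sL/n}\to\min_{\kappa\in\mathcal G}\mathcal R_D(\kappa).$$

The norm here includes the intercept, so the gain applies to the whole conditional quantile function.

## 6 Concluding remarks

Below the critical level, the penalty of $l_1$-QR determines the effective loss as well as the amount of shrinkage. With independent errors, this can remove the efficiency loss of quantile regression. With heteroscedastic errors it calls for care, because the minimizer of (2) need not have the quantile slopes.

The results are asymptotic in $L$, so convergence may be slow for moderate $p/n$. We have not treated correlated irrelevant regressors. The second term of (4) is proved only for Gaussian design, and the threshold in Theorem 4.2(ii) is proved to be necessary only in case (iii).

## A Proofs of the main theorems

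The positive constants $c,C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $G$ for a standard normal variable, and $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$. The data matrices are $\mathbb X,\mathbb W,\mathbb Z$. Define
$$\omega(u)=(\tau-u)(u+1-\tau)=\kappa_c^2+(2\tau-1)u-u^2 .$$
For $u\in I$, $\omega(u)$ is nonnegative and at most the distance from $u$ to either endpoint. Hence
$$\rho_\tau(x)\ge ux+\omega(u)|x|,\qquad u\in I. \tag{6}$$

Besides standard inequalities, we use three results.

**(T1)** (Blumer et al. (1989)) Take $m\ge n+1$ i.i.d. points in $\mathbb R^n$. With probability at least $1-e^{-n}$, every open half-space containing none of them has probability at most $Cn\log(2em/n)/m$.

**(T2)** (Thrampoulidis et al. (2015)) Let $\mathcal S,\mathcal U$ be compact, let $\Psi$ be continuous, and let $\mathbb G,g,\xi$ have independent standard normal entries. Put
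$$\Phi^*=\min_{\gamma\in\mathcal S}\max_{u\in\mathcal U}\{u'\mathbb G\gamma+\Psi(\gamma,u)\},\qquad \phi^*=\min_{\gamma\in\mathcal S}\max_{u\in\mathcal U}\{\|\gamma\|g'u-\|u\|\xi'\gamma+\Psi(\gamma,u)\}.$$
Then $P(\Phi^*<x)\le2P(\phi^*\le x)$. If both sets are convex and $\Psi$ is convex-concave, then also $P(\Phi^*>x)\le2P(\phi^*\ge x)$.

**(T3)** (Pollard (1991)) If random convex functions on $\mathbb R^k$ converge pointwise in probability to a finite deterministic function, they converge uniformly in probability on compact sets.

**Lemma A.1** *Suppose Assumptions 1–2 hold and $\kappa<\kappa_c$. For large $n$, (2) has a minimizer, and every minimizer satisfies $\|b^\circ-b^*\|\le C$ and $c\le h^\circ\le C$. The score $U=\psi_{h^\circ}(Y-W'b^\circ)$ satisfies*
$$\mathrm E(WU)=\lambda\zeta,\qquad \mathrm EU^2=\kappa^2,\qquad \mathrm E\,\omega(U)=\kappa_c^2-\kappa^2, \tag{7}$$
*where $\zeta$ is a subgradient of $b\mapsto\|b_-\|_1$ at $b^\circ$. For all $v_0\in\mathbb R$ and $v\in\mathbb R^{s+1}$,*
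$$\mathrm E\{\omega(U)|v_0U+W'v|\}\ge c\|(v_0,v)\| . \tag{8}$$

**Proof.** Assumption 1 gives $\mathrm E|W'v|\ge c\|v\|$ and $\mathrm E(W'v)^2\le C\|v\|^2$. With $u_0=\min\{\tau,1-\tau,\kappa/2\}$,
$$H_h(\epsilon-x)-\rho_\tau(\epsilon)\ge\max\{u_0|x|-2|\epsilon|-\kappa^2h/8,\ -|x|-h\}.$$
Use the first bound on $\{|\epsilon|\le K\}$ and the second on its complement. This gives
$$M(b,h)-M(b^*,0)\ge\{c-CP(|\epsilon|>K)^{1/2}-\lambda\sqrt s\}(\|b-b^*\|+h)-2K .$$
Since $\lambda\sqrt s\to0$, a large fixed $K$ yields existence and both upper bounds.

Suppose $h^\circ=0$, and put $\psi_0(x)=\tau-1\{x<0\}$. Optimality of the intercept gives $\mathrm EU=0$. Since $\omega(U)=0$, we get $\mathrm EU^2=\kappa_c^2$. The right derivative of $M$ in $h$ is then $(\kappa^2-\kappa_c^2)/2<0$, a contradiction. So $h^\circ>0$, and the first-order conditions give (7). Also $\mathrm E\,\omega(U)\le h^\circ\sup f_+$, so $h^\circ\ge c$.

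On the event $E_K=\{|W'(b^\circ-b^*)|\le K\}$, the conditional law of $U$ given $W$ has density at least $c_K>0$ on the interior of $I$. By equivalence of norms on $\mathbb R^2$, the conditional expectation in (8) is at least $c_K'(|v_0|+|W'v|)$ on this event. For large $K$, we have $P(E_K)\ge1/2$, and Cauchy–Schwarz gives $\mathrm E(1_{E_K}|W'v|)\ge c\|v\|$. $\square$

**Lemma A.2** *Under Assumption 3, each statement below holds with probability tending to one.*

*(i) If $Z$ is Gaussian, then $\|u\|\le(1+o(1))\|\mathbb Z'u\|_\infty/\sqrt{2L}$ for all $u\in\mathbb R^n$.*

*(ii) If $\delta_n\to0$, every $u\in I^n$ with $\|\mathbb Z'u\|_\infty\le n\lambda$ satisfies $\|u\|^2/n\le\kappa^2+C\delta_n$.*

**Proof.** Let $z$ be an independent copy of a column of $\mathbb Z$. By (T1), with probability tending to one,
$$P_z\big(z'u>\|\mathbb Z'u\|_\infty\big)\le CLe^{-L}\quad\text{for all }u. \tag{9}$$
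The normal tail gives (i).

For (ii), we may assume $\|u\|^2\ge n\kappa^2$. Let $\Lambda$ be the log moment generating function of one entry. By symmetry, $\Lambda(t)=t^2/2+O(t^4)$ and $\Lambda'(t)=t+O(|t|^3)$ near zero. Hence some $\theta\in(0,2\lambda/\kappa^2]$ satisfies $\sum_iu_i\Lambda'(\theta u_i)=n\lambda$.

Under the law tilted by $e^{\theta z'u}$, the variable $z'u$ has mean $n\lambda$ and variance of order $n$. Its independent summands have bounded third moments. By the Berry–Esseen inequality, the interval $(n\lambda,n\lambda+C_1]$ has tilted probability at least $n^{-1/2}$ for a large constant $C_1$. Therefore
$$P_z(z'u>n\lambda)\ge n^{-1/2}\exp\Big\{\sum_i\Lambda(\theta u_i)-\theta(n\lambda+C_1)\Big\}\ge n^{-1/2}\exp\Big\{-\frac{Ln\kappa^2}{\|u\|^2}-\frac{CL^2}{n}-1\Big\}.$$
Comparison with (9) gives $n\kappa^2/\|u\|^2\ge1-C\delta_n$. $\square$

**Proof of Lemma 2.1.** Let $F$ be the distribution function of $\epsilon$, and put
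$$\ell(a,h)=\mathrm E\{H_h(\epsilon-a)-\rho_\tau(\epsilon)\}+\kappa^2h/2 .$$
Equations (3) are its first-order conditions. We have
$$\mathrm E\psi_h(\epsilon-a)=\tau-\int_IF(a+hu)\,du,\qquad \mathrm E\psi_h^2(\epsilon-a)=\tau^2-2\int_IuF(a+hu)\,du. \tag{10}$$
So the Hessian of $\ell$ is $\int_I(1,u)'(1,u)f(a+hu)\,du$, which is bounded, continuous and positive definite. Existence follows from Lemma A.1 with $W=1$. Uniqueness follows from strict convexity, and continuity from the implicit function theorem. By (10), the window $a_\kappa+h_\kappa I$ contains zero.

(i) Equation (3) gives $1-q_\kappa\le\kappa^2/\min(\tau,1-\tau)^2\to0$, so the window exhausts $\mathbb R$. Let $\bar\epsilon$ be the projection of $\epsilon$ on the window. Then $a_\kappa=\mathrm E\bar\epsilon$ and $V_\kappa=\mathrm{Var}(\bar\epsilon)/q_\kappa^2$. Write the variance as half the mean squared difference of two independent copies. Since projection is a contraction, Fatou's lemma gives $\mathrm{Var}(\bar\epsilon)\to\sigma^2$. Since $|\bar\epsilon|\le|\epsilon|$, dominated convergence gives the limit of $a_\kappa$.

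(ii) Adding the optimality inequalities for two values of $\kappa$ shows that $h_\kappa$ is nonincreasing. The windows therefore stay bounded. By (7),
$$\kappa_c^2-\kappa^2=h_\kappa\int_I\omega(u)f(a_\kappa+h_\kappa u)\,du .$$
Since $f>0$ and $\int_I\omega=1/6$, it follows that $h_\kappa\to0$, $q_\kappa\sim f(0)h_\kappa$ and $\kappa_c^2-\kappa^2\sim q_\kappa/6$. Expanding the first equation of (10) shows that the midpoint $a_\kappa+(\tau-1/2)h_\kappa$ of the window is $o(h_\kappa)$. Finally, $B_\kappa$ is the average of $f$ over the window. Under differentiability it is $f(0)+o(h_\kappa)$, which gives the expansion of $V_\kappa$. $\square$

**Proof of Theorem 3.1.** Write $h=h^\circ$, $R_i=Y_i-W_i'b^\circ$, $u_i=\psi_h(R_i)$ and $\omega_i=\omega(u_i)$. Write $\widehat\beta=(b^\circ+\Delta,\alpha)$, with residual vector $\widehat R=R-\mathbb W\Delta-\mathbb Z\alpha$. Since $\delta_n\ge n^{-1/2}$, (7) gives
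$$\|u\|^2/n=\kappa^2+O_P(\delta_n),\qquad \|\mathbb W'u/n-\lambda\zeta\|=O_P(\sqrt{\delta_n}). \tag{11}$$

*Step 1: a rough bound on $\alpha$.* Put $v_i=u_i1\{|R_i|>K\}$, where $K\ge h$ is a constant. Then $v_iR_i\ge\rho_\tau(R_i)-K$. The $R_i$ are uniformly tight, and $v$ is independent of $\mathbb Z$. For large $K$, with probability tending to one,
$$\|\mathbb Z'v\|_\infty\le C\|v\|\sqrt{\log p}\le n\lambda/2 .$$
Compare the objective at $\widehat\beta$ with its value at $(b^\circ,0)$. Using $\rho_\tau(\widehat R_i)\ge v_i\widehat R_i$ and $\|\mathbb W'v/n\|=O_P(1)$, we obtain
$$\lambda\|\alpha\|_1\le O_P(1)(1+\|\Delta\|). \tag{12}$$

*Step 2: the duality gap.* By linear programming duality,
$$\min_{a}\Big\{n^{-1}\sum_i\rho_\tau(R_i-Z_i'a)+\lambda\|a\|_1\Big\}=\max\{v'R/n:\ v\in I^n,\ \|\mathbb Z'v\|_\infty\le n\lambda\}.$$
The definition of $u$ gives $v'R\le u'R+h(\|v\|^2-\|u\|^2)/2$ for all $v\in I^n$. By Lemma A.2(ii) and (11), the minimum of the $l_1$-QR objective is at most $u'R/n+\lambda\|b^\circ_-\|_1+O_P(\delta_n)$.

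Bound the objective at $\widehat\beta$ from below using (6), the subgradient $\zeta$ and (11). With $z_j$ denoting the columns of $\mathbb Z$, the two bounds give
$$n^{-1}\sum_i\omega_i|\widehat R_i|+\sum_j\big(\lambda|\alpha_j|-\alpha_jz_j'u/n\big)\le O_P(1)\Gamma,\qquad \Gamma:=\delta_n+\sqrt{\delta_n}\,\|\Delta\|. \tag{13}$$

*Step 3: a representation of the columns.* We use the Poisson construction of Li and El Gamal (2018). Condition on $(\mathbb W,\epsilon)$. Change the signs of $z_j$ and $\alpha_j$ where needed so that $z_j'u\ge0$. The new columns are i.i.d. with a law $P_+\le2P_0$, where $P_0$ is the original symmetric column law. Put $\theta=\lambda/\kappa^2$, so that $n\theta\lambda=2L$, and define the product measure $Q$ by
$$\frac{dQ}{dP_0}(z)=\exp(\theta u'z-\Lambda_n),\qquad \Lambda_n=\sum_i\Lambda(\theta u_i)=L\{1+O_P(\delta_n)\}.$$

Let $\tilde z_1,\tilde z_2,\dots$ be i.i.d. from $Q$, and let $T_1<T_2<\cdots$ be an independent Poisson process of unit rate. The points $\tilde z_k$ with $T_k\le2p\,(dP_+/dQ)(\tilde z_k)$ form a Poisson process with mean measure $2pP_+$. With probability tending to one there are at least $m$ of them, and $m$ chosen at random are i.i.d. from $P_+$. We may therefore take $z_j=\tilde z_{k(j)}$ with distinct indices $k(j)$.

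Since $\sup_kk/T_k=O_P(1)$, we have $k(j)\le O_P(1)\,p\exp(\Lambda_n-\theta u'z_j)$ simultaneously for all $j$. Taking logarithms and using $\log p=L+\log n$ gives, uniformly in $j$,
$$\lambda-z_j'u/n\ge\frac{\lambda}{2L}\log(ek(j))-\lambda\,O_P(\delta_n).$$
Reindex $\alpha$ by $k$, with zeros at unused indices. Then (12) and (13) give
$$n^{-1}\sum_i\omega_i|\widehat R_i|+\frac\lambda{2L}\sum_k|\alpha_k|\log(ek)\le O_P(1)\Gamma. \tag{14}$$
Define $\|a\|_*=n^{-1/2}\sum_k|a_k|\sqrt{\log(ek)}$. By Cauchy–Schwarz, (12), (14) and $n\lambda^2=2\kappa^2L$,
$$\|\alpha\|_*^2\le O_P(1)(1+\|\Delta\|)\Gamma. \tag{15}$$

*Step 4: a restricted lower bound.* This step adapts the method of Koltchinskii and Mendelson (2015), with logarithmic weights in the spirit of Bellec et al. (2018). Put $e_{ik}=\tilde z_{ik}-\Lambda'(\theta u_i)$. Given $(\mathbb W,\epsilon)$, these variables are independent, centered and uniformly sub-Gaussian, with variances at least $1/2$ for large $n$. Unconditionally, the rows $\Xi_i=(u_i,W_i,(e_{ik})_{k\ge1})$ are i.i.d.

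Let $x=(v_0,v,a)$ have finite support. Conditional Jensen and (8) give $\mathrm E\,\omega_i|\Xi_i'x|\ge c\|(v_0,v)\|$. For a centered variable $T$ and a constant $t$, we have $\mathrm E|t+T|\ge\mathrm E|T|/2$. Applying this conditionally, and using (7), gives $\mathrm E\,\omega_i|\Xi_i'x|\ge c\|a\|$. So $\mathrm E\,\omega_i|\Xi_i'x|\ge c\|x\|$.

Put $\mathcal N(x)=\sqrt{s/n}\,\|(v_0,v)\|+\|a\|_*$. With independent random signs $\varsigma_i$, symmetrization and contraction give
$$\mathrm E\sup_{\mathcal N(x)\le1}\Big|n^{-1}\sum_i\omega_i|\Xi_i'x|-\mathrm E\,\omega_1|\Xi_1'x|\Big|\le4\,\mathrm E\sup_{\mathcal N(x)\le1}\Big|n^{-1}\sum_i\varsigma_i\omega_i\Xi_i'x\Big|\le C.$$
For the last inequality, the first $s+2$ coordinates are handled by their second moments. The remaining sums $n^{-1/2}\sum_i\varsigma_i\omega_ie_{ik}$ are uniformly sub-Gaussian, so their supremum after division by $\sqrt{\log(ek)}$ has bounded mean. By homogeneity, simultaneously for all $x$,
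$$n^{-1}\sum_i\omega_i|\Xi_i'x|\ge c\|x\|-O_P(1)\mathcal N(x). \tag{16}$$

*Step 5: conclusion.* Take $x=(\theta\sum_k\alpha_k-h,\ \Delta,\ \alpha)$. If $\omega_i>0$, then $R_i=hu_i$, and so
$$-\widehat R_i=\Xi_i'x+O(\theta^3\|\alpha\|_1).$$
By (12), the remainder is at most $O_P(1)\Gamma$. Combining (14)–(16) with $s/n\to0$ gives
$$\|x\|^2\le O_P(1)(1+\|x\|)(\delta_n+\sqrt{\delta_n}\,\|x\|).$$
Since $\delta_n\to0$, it follows that $\|x\|^2=O_P(\delta_n)$. $\square$

**Proof of Corollary 3.2.** Write $b-b^*=(a,\gamma)$. Then
$$M(b,h)=\mathrm E\,\ell(a+W_-'\gamma,h)+\lambda\|b_-^*+\gamma\|_1 .$$
The Hessian of $\ell$ is bounded and continuous, and $W_-$ is centered, isotropic and sub-Gaussian. For fixed $K$, uniformly on $\|(a-a_\kappa,h-h_\kappa,\gamma)\|\le K\lambda\sqrt s$, Taylor's theorem gives
$$M(b,h)=\ell(a_\kappa,h_\kappa)+\mathcal Q(a-a_\kappa,h-h_\kappa)+B_\kappa\|\gamma\|^2/2+\lambda\|b_-^*+\gamma\|_1+o(s\lambda^2),$$
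where $\mathcal Q$ is a fixed positive definite quadratic form. The main term is strongly convex. It is minimized at $a=a_\kappa$, $h=h_\kappa$ and $b_-=\mathrm{soft}(b_-^*,\lambda/B_\kappa)$. Take $K>1/B_\kappa+1$. By convexity of $M$, its minimizer is within $o(\lambda\sqrt s)$ of this point.

Now apply Theorem 3.1, noting that $(\lambda/B_\kappa)^2=2V_\kappa L/n$. Under the additional conditions, $\delta_n=o(sL/n)$. $\square$

**Proof of Theorem 3.3.** Put $r_n^2=sL/n+1/L$ and $B=B_\kappa$. Then $r_n\to0$ and $\sqrt{s/n}=o(r_n)$. Let
$$\mathcal U=\Big\{u\in I^n:\sum_iu_i=0\Big\},\qquad \Omega(\gamma_S)=\|\beta_S^*+\gamma_S\|_1-\|\beta_S^*\|_1 .$$
After minimizing over the intercept, the slope error minimizes the convex function
$$\Phi(\gamma)=\max_{u\in\mathcal U}n^{-1}u'(\epsilon-\mathbb X_-\gamma)+\lambda\Omega(\gamma_S)+\lambda\|\gamma_N\|_1 .$$
The corresponding function in (T2) is
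$$\phi(\gamma)=\max_{u\in\mathcal U}n^{-1}\{u'(\epsilon+\|\gamma\|g)-\|u\|\xi'\gamma\}+\lambda\Omega(\gamma_S)+\lambda\|\gamma_N\|_1 .$$
We work on the ball $\|\gamma\|\le Kr_n$ for a large fixed $K$. On this ball, $\xi_S'\gamma_S/\sqrt n=o_P(r_n^2)$ uniformly.

*Step 1: the candidate.* If $\kappa<\kappa_c$, define $t$ by $mP(|G|>t)=nq_\kappa$ and put $\nu=\lambda\sqrt n/t$. Then $t^2\sim2L$ and $\nu\to\kappa$. If $\kappa\ge\kappa_c$, put $\nu=\kappa_c$ and $t=\lambda\sqrt n/\nu\ge\sqrt{2L}$. Then $mP(|G|>t)=o(n)$.

Let $d=\mathrm{soft}(\xi_N,t)$. We use the relations $\mathrm E(|G|-t)_+^k\sim k!\,t^{-k}P(|G|>t)$ and $\mathrm E|G|(|G|-t)_+=P(|G|>t)$. With Chebyshev's inequality, they give in both cases
$$\|d\|^2=\{q_\kappa+o_P(1)\}\,n/L,\qquad \xi_N'd=\{q_\kappa+o_P(1)\}\,n. \tag{17}$$
Define the $B$-strongly convex function
$$A(\gamma)=B\|\gamma\|^2/2+\lambda\Omega(\gamma_S)-\nu d'\gamma_N/\sqrt n .$$
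Its minimizer $\gamma^0$ is given by
$$\gamma_S^0=\mathrm{soft}(\beta_S^*,\lambda/B)-\beta_S^*,\qquad \gamma_N^0=\nu d/(B\sqrt n).$$
Let $\bar r_n^2$ be the sum of the two main terms in (4). By (17), $\|\gamma^0\|=\bar r_n+o_P(r_n)$, and $A(\gamma^0)$ is within $o_P(r_n^2)$ of a deterministic number. Also
$$\lambda\|\gamma_N\|_1-\nu\xi_N'\gamma_N/\sqrt n\ge-\nu d'\gamma_N/\sqrt n, \tag{18}$$
with equality when $\gamma_N$ is a nonnegative multiple of $d$.

We claim that there is a function $C_n$ of $\epsilon$ alone such that

(a) $\phi(\gamma)\ge C_n+A(\gamma)-o_P(r_n^2)$ uniformly on the ball;

(b) the minimum of $\phi$ on the ball is at most $C_n+A(\gamma^0)+o_P(r_n^2)$.

These claims imply the theorem. Fix $\eta\in(0,1)$, and let $\mathcal S$ be the part of the ball where $\big|\|\gamma\|-\bar r_n\big|\ge\eta r_n$. With probability tending to one, $A\ge A(\gamma^0)+B\eta^2r_n^2/8$ on $\mathcal S$. Conditionally on $\epsilon$, apply the first part of (T2) to $\mathcal S$ and the second to the ball. With probability tending to one, the minimum of $\Phi$ on $\mathcal S$ then exceeds its minimum on the ball. For large $K$, $\mathcal S$ contains the boundary sphere. By convexity, every global minimizer of $\Phi$ lies in the ball and outside $\mathcal S$.

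*Step 2: the case $\kappa\ge\kappa_c$.* Take $C_n=n^{-1}\sum_i\rho_\tau(\epsilon_i)$. Uniformly for $|a|,|r|\le Kr_n$,
$$n^{-1}\sum_i\rho_\tau(\epsilon_i-a+rg_i)=C_n+f(0)(a^2+r^2)/2+o_P(r_n^2). \tag{19}$$
Indeed, the difference from $C_n$ has the stated mean by Taylor's theorem. Its variance is $O(r_n^2/n)=o(r_n^4)$, and (T3) gives uniformity. Minimizing over $a$ and using convexity gives
$$\max_{u\in\mathcal U}n^{-1}u'(\epsilon+rg)=C_n+Br^2/2+o_P(r_n^2).$$
Every $u\in\mathcal U$ has $\|u\|\le\nu\sqrt n$, because $\sum_i\omega(u_i)\ge0$. Hence
$$\lambda\|\gamma_N\|_1-\|u\|\xi_N'\gamma_N/n\ge-\nu\|d\|\|\gamma\|/\sqrt n .$$
By (17), $\|d\|/\sqrt n=o_P(r_n)$, and (a) follows. Evaluating $\phi$ at $(\gamma_S^0,0)$ gives (b).

*Step 3: expansions for $\kappa<\kappa_c$.* Put $(a,h)=(a_\nu,h_\nu)$, $y_i=\epsilon_i-a+rg_i$ and $u_i^0=\psi_h(y_i)$. Take
$$C_n=n^{-1}\sum_iH_h(\epsilon_i-a)+h\nu^2/2 .$$
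Uniformly for $|r|\le Kr_n$,
$$n^{-1}\sum_iH_h(y_i)+h\nu^2/2=C_n+Br^2/2+o_P(r_n^2), \tag{20}$$
$$n^{-1}\sum_iu_i^0=o_P(r_n),\qquad \|u^0\|^2/n=\nu^2+o_P(r_n). \tag{21}$$
Equation (20) is proved like (19). For (21), the functions in (10) have bounded continuous derivatives and $\mathrm Eg_i=0$. The means therefore differ from their values at $r=0$ by $o(r_n)$. The fluctuations are $O_P(n^{-1/2})=o_P(r_n)$. Uniformity follows because both averages are $O_P(1)$-Lipschitz in $r$.

*Step 4: claim (a) for $\kappa<\kappa_c$.* Let $r=\|\gamma\|$ and
$$u_i=u_i^0+\omega(u_i^0)(\vartheta_1+\vartheta_2u_i^0).$$
Then $u_i\in I$ whenever $\|\vartheta\|_1\le1$. The map $\vartheta\mapsto n^{-1}\sum_i(u_i,u_i^2/2)$ is quadratic with bounded coefficients. Its Jacobian at zero is $n^{-1}\sum_i\omega(u_i^0)(1,u_i^0)'(1,u_i^0)$, which converges to a positive definite matrix uniformly in $r$. By (21) and the inverse function theorem, some $\vartheta=o_P(r_n)$ gives $u\in\mathcal U$ and $\|u\|=\nu\sqrt n$.

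We have $u_i\ne u_i^0$ only where $y_i=hu_i^0$. Therefore
$$u_iy_i=H_h(y_i)+hu_i^2/2-h(u_i-u_i^0)^2/2 .$$
Insert this $u$ in the definition of $\phi$. Then (20) and (18) give (a).

*Step 5: claim (b) for $\kappa<\kappa_c$.* For $x\in[1/2,2]$, put $\gamma^x=(\gamma_S^0,x\gamma_N^0)$. Let $\widehat\nu=\|u^0\|/\sqrt n$, computed at $r=\|\gamma^x\|$. By (17) and (21), uniformly in $x$,
$$\xi'\gamma^x/\sqrt n=x\kappa h_\kappa+o_P(1),\qquad h\widehat\nu=\kappa h_\kappa+o_P(1).$$
By continuity, with probability tending to one some $x=1+o_P(1)$ satisfies $\xi'\gamma^x/\sqrt n=h\widehat\nu$.

Note that $\rho_\tau(y_i-hu_i^0)=H_h(y_i)-h(u_i^0)^2/2$. For every $u\in\mathcal U$, Cauchy–Schwarz gives
$$n^{-1}\{u'y-\|u\|\xi'\gamma^x\}\le n^{-1}u'(y-hu^0)\le n^{-1}\sum_iH_h(y_i)-h\widehat\nu^2/2 .$$
Moreover,
$$-h\widehat\nu^2/2\le h\nu^2/2-h\nu\widehat\nu=h\nu^2/2-\nu\xi'\gamma^x/\sqrt n .$$
By (20) and equality in (18), $\phi(\gamma^x)\le C_n+A(\gamma^x)+o_P(r_n^2)$. Finally,
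$$A(\gamma^x)-A(\gamma^0)=B(x-1)^2\|\gamma_N^0\|^2/2=o_P(r_n^2).\qquad\square$$

**Proof of Theorem 4.1.** Put $r=\sigma_0\sqrt{2sL/n}$ and $e=\mathrm{sign}(\beta_S^*)/\sqrt s$. Let $\Pi$ be the centering matrix and $\chi=\Pi\mathbb X_Se$. By (5), a slope error of norm less than $r$ would be a local, hence global, minimizer of the convex function
$$(2n)^{-1}\|\Pi(\epsilon-\mathbb X_-\gamma)\|^2+\mu(\sqrt s\,e'\gamma_S+\|\gamma_N\|_1).$$
By duality, its minimum subject to $e'\gamma_S=-x$ is the convex function
$$J(x)=\max_{v\in\mathcal K}\{\mu v'(\Pi\epsilon+x\chi)-n\mu^2\|v\|^2/2\}-\mu\sqrt s\,x,$$
where
$$\mathcal K=\{v:\ \mathbf 1'v=0,\ \mathbb X_S'v\in\mathrm{span}(e),\ \|\mathbb Z'v\|_\infty\le1\}.$$
Put $y=\Pi\epsilon+r\chi$, and let $v(t)$ be the projection of $ty$ on $\mathcal K$. Then $J'(r)=\mu\{\chi'v(1/(n\mu))-\sqrt s\}$. If $J'(r)<0$, every minimizer has $-e'\gamma_S>r$, so its norm exceeds $r$. It therefore suffices to show that $\sup_{t\ge0}\chi'v(t)<\sqrt s$ with probability tending to one.

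The set $\mathcal K$ is independent of $(\epsilon,\chi)$, and its law is invariant under rotations that fix $\mathbf 1$. By Lemma A.2(i), its radius $\varrho=\max_{v\in\mathcal K}\|v\|$ is at most $(1+o_P(1))/\sqrt{2L}$. Split $\chi=\chi_1+\chi_2$ into parts parallel and orthogonal to $y$.

Fix $\sigma_1\in(\sigma_0,\sigma)$. With probability tending to one, $\|\Pi\epsilon\|\ge\sigma_1\sqrt n$. Also $\chi'\Pi\epsilon=O_P(\|\Pi\epsilon\|)$, $\|\chi\|^2/n\to1$ and $\|y\|/\|\Pi\epsilon\|\to1$ in probability. Hence
$$\|\chi_1\|=|\chi'y|/\|y\|\le\{\sigma_0/\sigma_1+o_P(1)\}\sqrt{2sL},$$
and so $\sup_t\chi_1'v(t)\le\{\sigma_0/\sigma_1+o_P(1)\}\sqrt s$.

For $t_1<t_2$, the projection inequality and the monotonicity of projections give
$$v(t_1)'\{v(t_2)-v(t_1)\}\ge t_1y'\{v(t_2)-v(t_1)\}\ge0 .$$
Thus $\|v(t_2)-v(t_1)\|^2\le\|v(t_2)\|^2-\|v(t_1)\|^2$. Let $g$ be an independent standard Gaussian vector on $\{\mathbf 1,y\}^\perp$. The Sudakov–Fernique inequality, comparing with Brownian motion at times $\|v(t)\|^2$, gives $\mathrm E_g\sup_tg'v(t)\le\varrho$.

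Rotate $\mathcal K$ by a uniform rotation that fixes $\mathbf 1$ and $y$. This shows that $\sup_t\chi_2'v(t)$ has the same law as $(\|\chi_2\|/\|g\|)\sup_tg'v(t)$, which is nonnegative and $O_P(L^{-1/2})$. Adding the bounds for $\chi_1$ and $\chi_2$ completes the proof. $\square$

**Proof of Theorem 4.2.** The limit follows from (4) and (5). Part (i) follows by taking $\kappa=\kappa_c$, and by letting $\kappa\downarrow0$ in Lemma 2.1(i). For (ii), Lemma 2.1(ii) gives, as $\kappa\uparrow\kappa_c$,
$$\frac{\mathcal R_D(\kappa)}{V_{\kappa_c}}=1+q_\kappa\Big\{\frac1{2D}-\frac1{6\tau(1-\tau)}+o(1)\Big\}.$$

For (iii), take $\sigma=1$ by scaling, and let $\kappa<1/2$. By symmetry $a_\kappa=0$. With $k=h_\kappa/2$ and $q=P(|G|\le k)$, we have $q^2V_\kappa=\mathrm E\min(G^2,k^2)$.

A centered square has no more Gaussian mass than the centered disc of equal area. This gives Pólya's inequality $P(|G|\le z)^2\le1-e^{-2z^2/\pi}$. So the squared $x$-quantile of $|G|$ is at least $-(\pi/2)\log(1-x^2)$, and
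$$q^2V_\kappa\ge-\frac\pi2\int_0^1\log\{1-\min(x,q)^2\}\,dx=\pi\int_0^q\frac{x}{1+x}\,dx .$$
Since $(1+x)(1+x/3)\le(1+2x/3)^2$, the right side is at least
$$\pi\int_0^q\frac{x(1+x/3)}{(1+2x/3)^2}\,dx=\frac\pi2\cdot\frac{q^2}{1+2q/3}.$$
If $D\le3/4$, then $\mathcal R_D(\kappa)\ge V_\kappa(1+2q/3)\ge\pi/2=\mathcal R_D(\kappa_c)$. Part (ii) gives the converse.

Finally, let $\bar G$ be the projection of $G$ on $[-k,k]$. Gaussian integration by parts gives $q=\mathrm E(G\bar G)$, so Cauchy–Schwarz gives $V_\kappa\ge1$. Together with (i), this yields $\mathcal R^*_\infty=1$. $\square$

**Proof of Proposition 5.1.** The training sample has size $n(1+o(1))$, so Theorem 4.2 applies to it with the same limits. Condition on this sample, and put $r(\kappa)=\|\widehat\beta_-(\kappa)-\beta_-^*\|=O_P(r_n)$. At intercept $\beta_1^*+a$, the held-out residuals have the form $\epsilon_i-a+r(\kappa)g_i$ with independent standard normal $g_i$.

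Since $r_n^2\ge2n^{-1/2}$, we have $n^{2/3}r_n^2\to\infty$. Hence (19) holds on the held-out sample for each $\kappa\in\mathcal G$, with the same $C_n$. By convexity in $a$, the selected intercept error is $o_P(r_n)$. The selected slope error has squared norm $\min_{\kappa\in\mathcal G}r(\kappa)^2+o_P(r_n^2)$. The result follows because $r_n^2=O(sL/n)$. $\square$
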